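\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sw}{\operatorname{sw}}
\newcommand{\med}{\mathrm{med}}

\begin{document}

\title{How Many Routes Does Indirect-Communication Federated Learning Need?
Tight Bounds for High-Dimensional Non-Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the FedEx framework of Bian, Shen and Xu, mobile transporters carry models
between a server and $N$ clients along routes that are planned once. We
determine how much freedom to vary the routes is needed to train faster than one
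gradient step per tour. We consider $L$-smooth non-convex losses with initial
gap $F$, exact gradients of norm at most $G$ where $G^2\ge LF$, and unrestricted
dimension. Let $J=LF/\epsilon^2$. For an absolute constant $c>0$, any $J\ge1/c$
and any catalog of at most $2^{cJ}$ visiting schedules, we construct one
distribution of losses on which every schedule in the catalog needs $\Omega(NJ)$
client contacts to reach gradient norm $\epsilon$. This holds for all randomized
first-order algorithms with a given finite query budget, even if the schedule is
selected secretly or in response to the data. The dimension of the construction
is doubly exponential in $J$. Conversely, $2^{O(J+\log N)}$ schedules suffice to
finish within $O(N+\sqrt N J)$ contacts. It follows that, with $H\le\sqrt N$
bits of route choice per $N$ contacts and $J$ at least a constant times
$\sqrt N$, the optimal number of contacts is $\Theta(NJ/(1+H))$. The lower bound
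uses tensor powers to merge $M$ hard chains into one smooth function at an
additive cost of $O(\log M)$ in its length.
\end{abstract}

\section{Introduction}
Federated Learning (FL) trains one model on data held by many clients
\cite{mcmahan}. Where no network connects the clients to the server, the models
can be carried physically. Bian, Shen and Xu \cite{fedex} developed this idea
into FedEx, in which each of $K$ transporters, such as Unmanned Aerial Vehicles
(UAVs), repeats a tour of its assigned clients. Their convergence bounds depend
on the round trip times (RTTs) of the tours. Their planner, CARP, chooses the
assignment and the tours before training so as to make these bounds small.

Let $J=LF/\epsilon^2$, which is the order of the number of steps that gradient
descent needs to find an $\epsilon$-stationary point, and let $\Delta$ be the
longest RTT. With exact gradients of norm at most $G$, the bound of \cite{fedex}
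for FedEx-Sync gives a training time of $O(\Delta JG/\epsilon)$. Gradient
descent on the same routes takes time $O(\Delta J)$, and makes $O(NJ)$ contacts
with the $N$ clients. Variance reduction suggests that much more can be saved,
because $O(N+\sqrt NJ)$ contacts suffice when clients are sampled afresh
throughout training \cite{spider,page}.

Fresh samples cost nothing in a data center, but for a UAV each one is a new
flight. An operator would prefer to draw a random plan once, to choose the plan
after probing the data, or to switch among a library of approved tours. The
usual lower bound argument does not exclude any of these options. It fixes a
schedule and then places each piece of information at clients that this schedule
will not reach for a long time \cite{ws}. The data are thus chosen after the
route, whereas in a deployment they exist first, and CARP is itself randomized.
One can put the hard instances for $M$ schedules side by side, but they must
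share the initial gap, so the bound drops to $NJ/M$.

We show that the full bound $\Omega(NJ)$ survives until $M$ is exponential in
$J$, and that it then fails. All results concern smooth non-convex losses with
exact bounded gradients and $G^2\ge LF$. The lower bounds require very high
dimension. They therefore limit dimension-free guarantees, which is the kind
proved in \cite{fedex}. Our contributions are these.
\begin{itemize}
\item For $J$ above an absolute constant and any catalog of at most $2^{cJ}$
schedules, we give one distribution of instances that forces $\Omega(NJ)$
contacts on the whole catalog (Theorem~\ref{thm:lower}). The algorithm may
select its schedule adaptively, use unlimited randomness, and make any number of
local queries that is bounded independently of the dimension.
\item We give an algorithm that makes $O(N+\sqrt NJ)$ contacts and uses only
$2^{O(J+\log N)}$ schedules (Theorem~\ref{thm:upper}). For $J\ge\log N$ and
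large $N$, the exponent in the lower bound is therefore optimal up to a constant
factor.
\item We determine the trade-off between the two regimes. For $H\le\sqrt N$ and
$J$ at least a constant times $\sqrt N$, having $H$ bits of route choice per $N$
contacts reduces the optimal number of contacts by a factor $\Theta(1+H)$
(Theorem~\ref{thm:rate}).
\item We translate the bounds into training time. Once $J$ exceeds a constant
times $N\log(N+K)$, one distribution forces every FedEx plan to run for
$\Omega(J)$ times its median RTT. Flying randomly chosen arcs of the same tours,
within the same energy budgets, takes time $O(\Delta+J\Delta/\sqrt\mu)$. Here
$\mu$ is of order $N/K$ when transmission time dominates.
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem}
sets up the model. The hard instance and the algorithm are described in
Section~\ref{sec:construct} and analyzed in Section~\ref{sec:analysis}.
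Section~\ref{sec:planning} returns to route planning, and
Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in
the appendices.

\section{Related Work}\label{sec:related}
\textbf{Lower Bounds for Finite Sums}. Carmon et al.\ \cite{carmon} proved that
$\Omega(J)$ queries are needed for a single smooth function. We use their gated
chains and radial clipping, and the random rotation method of \cite{carmon,ws}.
Woodworth and Srebro \cite{ws} separated deterministic from randomized
algorithms for convex finite sums. The idea of giving the next link of a chain
to the components that are not being queried is theirs. Peng, Tang and Jia
\cite{peng} recently proved that $\Omega(N+\sqrt NJ)$ queries are needed for
individually smooth non-convex sums when the sampling is unrestricted. These
works treat deterministic selection and unrestricted random selection. We are
not aware of an earlier bound in terms of the number of possible schedules.

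\textbf{Prescribed Communication Patterns}. Splitting a chain among machines is
a standard source of communication lower bounds \cite{as,huang}. Even
\cite{even} obtained bounds in terms of hitting times when clients are visited
by a Markov chain. In these results the instance is built for a given network or
sampling law. Ours must defeat an arbitrary, exponentially large family of
schedules from which the algorithm chooses.

\textbf{Shuffling}. For SGD, shuffling once can be worse than reshuffling
\cite{safran}, and there are lower bounds that cover arbitrary permutations
\cite{cha}. The lower bounds collected in the recent survey \cite{survey} are
all tied to particular update rules. Medyakov et al.\ \cite{medyakov} study a
wider class of shuffling methods by means of a single chain. We restrict neither
the update rule nor the form of the schedules.

\textbf{Variance Reduction and Sample Reuse}. Our algorithm combines the
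recursive estimator of \cite{spider}, the nesting of \cite{snvrg} and pairwise
independent sampling \cite{chor}. Used directly, these tools need
$O(J\log N)$ random bits. We remove the logarithm, as is necessary to match the
lower bound, by keeping a sample for $\Theta(\log N)$ dependent steps. Reuse of
randomness across adaptive steps has been studied by other methods in
\cite{hoza,jin}.

\section{Problem Formulation}\label{sec:problem}
There are $N\ge4$ clients. Client $i$ holds $f_i:\R^d\to\R$, and training starts
from the origin. A run \emph{succeeds} if the server outputs $\hat x$ with
\begin{align}
\|\nabla f(\hat x)\|\le\epsilon,\qquad\text{where } f=\frac1N\sum_{i=1}^Nf_i .
\end{align}
An \emph{instance} is a tuple $(f_1,\dots,f_N)$, in any dimension, that
satisfies the following assumptions.

\begin{assumption}[Smoothness]
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Initial Gap]
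$f(0)-\inf f\le F$.
\end{assumption}
\begin{assumption}[Bounded Gradient]\label{as:G}
$\|\nabla f_i(x)\|\le G$ for all $i$ and $x$, where $G^2\ge LF$.
\end{assumption}

We write $J=LF/\epsilon^2$. A \emph{query} to client $i$ at $x$ returns $f_i(x)$
and $\nabla f_i(x)$ exactly. This oracle meets the unbiasedness and variance
conditions of \cite{fedex} for every variance bound. If $G^2<LF$, our lower
bounds still apply after $F$ is reduced to $G^2/L$.

A \emph{contact} is one exchange between a transporter and a client. The
\emph{schedule} of a run is the sequence of clients contacted, in order of time,
with ties broken by transporter index. For lower bounds we merge the server and
the transporters into one controller. An \emph{algorithm} repeatedly selects a
client to contact, queries that client adaptively, and finally outputs $\hat x$.
Each decision is a measurable function of private randomness and all earlier
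replies. This covers local training between visits: its results cannot leave the
client before the next contact, so its queries can be postponed until then. In
FedEx, a run of $T$ time slots makes at most $NT$ queries.

A \emph{catalog} $\cC$ is a nonempty finite set of finite or infinite sequences
of clients. A run \emph{follows} $\cC$ if its schedule is a prefix of some
member. That member need not be decided in advance. An algorithm has \emph{route
rate} at most $H$ if, for every integer $k\ge1$, there is a catalog of size at
most $2^{Hk}$ that the first $kN$ contacts of every run follow. For example,
choosing in each round one of $\Lambda$ plans, each of which visits every client
once, gives rate at most $\log_2\Lambda$.

Finally, a \emph{sweep} is a stretch of consecutive contacts from which at least
$N/4$ clients are absent. For a finite schedule $\pi$, let $\sw(\pi)$ be the
least number of sweeps into which $\pi$ can be cut. Any
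$\lfloor3N/4\rfloor\ge N/2$ consecutive contacts form a sweep, so
\begin{align}\label{eq:sw}
\sw(\pi)\le\lceil 2|\pi|/N\rceil .
\end{align}

\section{A Hard Instance and a Matching Algorithm}\label{sec:construct}
Fix a catalog $\cC$ of size $M$ and an integer $n\ge1$. We first build a linear
system that contains, for each member of $\cC$, a chain of length $n$ that this
member traverses slowly. The end of each chain carries only about a $4^{-n}/M$
share of the squared norm of the solution, so an approximate solver could ignore
it. We then force the algorithm to form repeated tensor squares of the solution.
Each squaring roughly doubles the share that cannot be ignored, and adds only a
constant to the initial gap. After about $2n+\log_2M$ squarings, every chain
matters.

\subsection{One Chain for Each Schedule}
Cut each $h\in\cC$ greedily into sweeps, making each as long as possible. If $h$
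is exhausted, or one sweep is infinite, the later sweeps are empty. For
$1\le\tau\le n$, let $A_{h,\tau}$ be the set of clients absent from the
$\tau$-th sweep. Then $|A_{h,\tau}|\ge N/4$.

Take the alphabet $\Sigma=\{o\}\cup(\cC\times\{1,\dots,n\})$, and define
$B:\R^\Sigma\to\R^{\Sigma\setminus\{o\}}$ by
\begin{align}
(Bz)_{h,1}=z_{h,1}-\frac{z_o}{2\sqrt M},\qquad
(Bz)_{h,\tau}=z_{h,\tau}-\frac{z_{h,\tau-1}}2\quad(\tau\ge2).
\end{align}
The kernel of $B$ is spanned by the positive unit vector $y$ with
\begin{align}\label{eq:y}
y_{h,\tau}=\frac{2^{-\tau}y_o}{\sqrt M},\qquad
y_o^2=\Big(1+\sum_{\tau=1}^n4^{-\tau}\Big)^{-1}\ge\frac34 .
\end{align}
Client $i$ owns equation $(h,\tau)$ if $i\in A_{h,\tau}$. Let $O_i$ be the
diagonal $0/1$ matrix that selects the equations owned by $i$, and put
$P_i=I-\frac49B^\top O_iB$.

\subsection{Merging the Chains}
Let $m=2n+\lceil\log_2M\rceil+1$. For $0\le j\le m$ define
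\begin{align}
X_j=(\R^\Sigma)^{\otimes2^j},\qquad v_j=y^{\otimes2^j},\qquad
W_{i,j}=I-P_i^{\otimes2^j}.
\end{align}
The form of $W_{i,j}$ is borrowed from tensor-product gap amplification for
quantum Hamiltonians. The coordinates of $X_j$ are the words of length $2^j$
over $\Sigma$, and $X_j=X_{j-1}\otimes X_{j-1}$. We work in
$X=X_0\oplus\dots\oplus X_m$ with the Euclidean norm. We write
$x=(x_0,\dots,x_m)$, and $\nabla_j$ for the gradient with respect to $x_j$.

Fix two $C^\infty$ functions on $\R$. The first, $\varrho$, is odd, satisfies
$0\le\varrho'\le1$, equals $t$ on $[-1,1]$, and is constant on $[2,\infty)$. The
second, $\chi$, is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$
on $[1,\infty)$. On any Euclidean space let $\rho(u)=\varrho(\|u\|)u/\|u\|$,
with $\rho(0)=0$. Then $\|\rho\|\le2$, the map $\rho$ is $1$-Lipschitz, and its
second derivative is bounded by an absolute constant. With $u_+$ denoting the
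coordinatewise positive part, set
\begin{align}
\psi(u,w)&=\chi(\|u_+\|)\Big(\langle\rho(w),\rho(u)\otimes\rho(u)\rangle
+2\|\rho(u)\|^2\Big),\\
\Psi(x)&=[\rho(x_0)]_o+\sum_{j=1}^m\psi(x_{j-1},x_j).
\end{align}
We have $\Psi(0)=0$ and $\Psi\le16(m+1)$.

Both factors of $\psi$ are bounded and have bounded Lipschitz gradients, with
constants independent of the dimension. For the second factor, this follows from
the properties of $\rho$ and from $\|u\otimes u'\|=\|u\|\|u'\|$. The gradient of
the first factor is the smooth, compactly supported radial field
$z\mapsto\chi'(\|z\|)z/\|z\|$ composed with the $1$-Lipschitz map
$u\mapsto u_+$. Each $x_j$ occurs in at most two terms of $\Psi$. Hence there is
an absolute constant $C_0\ge1$ with
\begin{align}\label{eq:reg}
\|\nabla_j\Psi(x)\|\le C_0,\qquad
\|\nabla_j\Psi(x)-\nabla_j\Psi(x')\|\le C_0\max_{|l-j|\le1}\|x_l-x'_l\| .
\end{align}
Let $\kappa=1728C_0^2$ and define
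\begin{align}\label{eq:g}
g_i(x)=\frac\kappa2\sum_{j=0}^m\langle x_j,W_{i,j}x_j\rangle-3\Psi(x),\qquad
g=\frac1N\sum_{i=1}^Ng_i .
\end{align}
The loss of client $i$ will be $\frac12\|x\|^2+g_i(x)$, after a small
perturbation, a random rotation, clipping and rescaling. These steps are carried
out in Appendix~\ref{app:lower}.

\subsection{ROSA: Reusing One Sample}\label{sec:rosa}
We now describe the algorithm, called ROSA (Reuse-One-Sample Algorithm). It
applies to any representation $f=\frac1p\sum_{a\in\mathbb Z_p}\phi_a$ in which
$p$ is prime and every $\phi_a$ is $L'$-smooth. A \emph{call} evaluates one
$\nabla\phi_a$ at no more than two points. By default we take a prime
$p\in[N,2N]$, let $N$ of the components be the functions $(p/N)f_i$, and let the
others be zero. Then $L'=2L$, and a call needs at most one contact.

For $b<p$, a \emph{$b$-sample} is the multiset
$\cS=\{\alpha+\beta t:1\le t\le b\}$, where $(\alpha,\beta)$ is uniform in
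$\mathbb Z_p^2$. For $b\ge p$ it is all of $\mathbb Z_p$. Let $\phi_\cS$ be the
average of the sampled components. Set
\begin{align}
\eta=\frac1{16L'},\qquad k=\lceil\ln p\rceil,\qquad b=\lceil400\sqrt p\,\rceil,
\qquad q=\lceil b/k\rceil,\qquad
S=\Big\lceil\frac{128L'F}{k\epsilon^2}\Big\rceil .
\end{align}
Starting from $x^1=0$, phase $s=1,\dots,S$ consists of the following steps.
\begin{itemize}
\item If $q$ divides $s-1$, call every component and set $u^s=\nabla f(x^s)$,
replacing any earlier value.
\item Draw one $b$-sample $\cS$. Put $z_0=x^s$ and, for $t=0,\dots,k-1$, compute
\begin{align}
d_t=u^s+\nabla\phi_\cS(z_t)-\nabla\phi_\cS(x^s),\qquad z_{t+1}=z_t-\eta d_t .
\end{align}
\item Put $x^{s+1}=z_k$. Draw an independent $kb$-sample $\cS'$ and set
\begin{align}
u^{s+1}=u^s+\nabla\phi_{\cS'}(x^{s+1})-\nabla\phi_{\cS'}(x^s).
\end{align}
\end{itemize}
The output is chosen uniformly from the $kS$ points $z_0,\dots,z_{k-1}$ of all
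phases. The schedule of a phase is determined by four elements of $\mathbb Z_p$.
This amounts to a constant number of bits per step.

\section{Convergence Analysis}\label{sec:analysis}
\subsection{Lower Bound}
The first lemma shows that tensor powers do not weaken the average penalty,
although each client sees only part of the linear system.

\begin{lemma}\label{lem:gap}
For all $i$ and $j$, we have $0\preceq W_{i,j}\preceq I$ and $W_{i,j}v_j=0$.
Moreover,
\begin{align}
\overline W_j:=\frac1N\sum_{i=1}^NW_{i,j}\succeq\frac1{36}(I-v_jv_j^\top).
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

Let $\Pi_h$ be the coordinate projection of $X$ onto the words of length $2^m$
that contain the letter $(h,n)$. An approximately stationary point must have
substantial weight on these words for every $h$.

\begin{lemma}\label{lem:stat}
If $\|x+\nabla g(x)\|\le1/2$, then $\|\Pi_hx\|\ge1/2$ for every $h\in\cC$.
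\end{lemma}
\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

To track what a run can discover, keep a counter $\ell_h$ for each $h\in\cC$,
initially zero. At the start of a contact with client $i$, increment each
$\ell_h$ repeatedly while $\ell_h<n$ and $i\in A_{h,\ell_h+1}$. The \emph{known
letters} are $o$ and the $(h,\tau)$ with $\tau\le\ell_h$. Let $Z$ be the set of
coordinates of $X$ whose words use only known letters. This set grows during the
run.

\begin{lemma}\label{lem:prog}
(a) During a contact with client $i$, if $x$ is supported on $Z$, then so is
$\nabla g_i(x)$.
(b) If the schedule so far is a prefix $\pi$ of $h\in\cC$ with $\sw(\pi)\le n$,
then the letter $(h,n)$ is not known.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prog}.
\end{proof}

Together, these lemmas defeat any algorithm that stays within the coordinates it
has seen. A random rotation removes that restriction.

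\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let
$J\ge1/c$, let $\cC$ be a catalog with $|\cC|\le2^{cJ}$, and let $Q\ge1$ and
$\delta\in(0,1)$. For every $d\ge d_0(J,Q,\delta)$ there is a distribution over
instances on $\R^d$ such that every randomized algorithm making at most $Q$
queries satisfies
\begin{align}
\Pr\big[\text{the run follows }\cC,\ \ \sw(\pi)\le cJ,\ \
\|\nabla f(\hat x)\|\le\epsilon\big]\le\delta ,
\end{align}
where $\pi$ is the schedule of the run.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
By \eqref{eq:sw}, except with probability $\delta$, a successful run that
follows $\cC$ makes more than $\lfloor cJ\rfloor N/2$ contacts. Gradient descent
matches this with a single schedule. The budget $Q$ affects only the dimension,
for which the proof gives $d_0=\exp(\exp(O(J)))\,Q/\delta$. We have not
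optimized $d_0$ or $c$.
\end{remark}

\begin{remark}
The theorem covers schedules produced by any generator from a seed of at most
$cJ$ bits. It also covers a schedule drawn in advance from a discrete law with
Shannon entropy at most $\delta cJ$ bits. By Markov's inequality, such a
schedule is, with probability at least $1-\delta$, one of the at most $2^{cJ}$
outcomes of mass at least $2^{-cJ}$. Success within $cJ$ sweeps then has
probability at most $2\delta$.
\end{remark}

\subsection{Upper Bound}
Within a phase of ROSA the iterates depend on the sample, so the gradient
estimates are biased. We compare them with a virtual sequence that does not use
the sample. Over $\lceil\ln p\rceil$ steps, the sampling error is amplified by
only a small power of $p$, which the sample size absorbs. The independent second
sample prevents the bias from entering later phases.

\begin{theorem}\label{thm:upper}
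ROSA satisfies $\E\|\nabla f(\hat x)\|^2\le\epsilon^2/4$ and makes
$O(p+\sqrt p\,L'F/\epsilon^2)$ calls. With the default representation it
succeeds with probability at least $3/4$ and makes $O(N+\sqrt NJ)$ contacts. It
follows a catalog of size $2^{O(J+\log N)}$ that does not depend on the
instance.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
ROSA makes at most two queries per contact, and its analysis does not use
Assumption~\ref{as:G}. Its number of queries has the order that \cite{peng}
shows to be optimal for individually smooth sums, even with unrestricted
sampling.
\end{remark}

\subsection{The Trade-off}
Consider algorithms of route rate at most $H$ whose number of queries is bounded
independently of $d$, and which succeed with probability at least $3/4$ on every
instance. Let $\mathsf T(H)$ be the least worst-case number of contacts among
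them.

\begin{theorem}\label{thm:rate}
If $J\ge4\sqrt N/c$ and $0\le H\le\sqrt N$, then, with absolute implied
constants,
\begin{align}
\mathsf T(H)=\Theta\Big(\frac{NJ}{1+H}\Big).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
In this range, a library of $\Lambda$ plans reduces the worst-case number of
rounds by a factor of at most $O(1+\log\Lambda)$, however the next plan is
selected. A speedup by a large factor $s$ requires a library of size
$2^{\Omega(s)}$.
\end{remark}

\section{Consequences for Client Assignment and Route Planning}
\label{sec:planning}
We now use the physical model of \cite{fedex}. Fix the client locations, the
transmission time $T_{\rm trans}$, and the speeds of $K\le N$ transporters. A
\emph{plan} gives transporter $k$ an ordered list of $R_k$ clients, and these
lists partition the clients. The RTT $\Delta_k$ is the flight time of the tour
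plus $R_kT_{\rm trans}$, and $\Delta=\max_k\Delta_k\ge1$. Time is measured in
slots, and a client computes one gradient per slot. A client of transporter $k$
is revisited every $\Delta$ slots in synchronous mode and every $\Delta_k$ slots
in asynchronous mode. The energy of a trip increases with its length and with
its number of transmissions, and each trip must respect the budget of its
transporter.

\subsection{Routes Planned Once}
For a plan and a mode, let the median RTT $\Delta_\med$ be the
$\lceil N/2\rceil$-th largest revisit period among the clients.

\begin{corollary}\label{cor:once}
Suppose $cJ\ge1+N\log_2(N+K)$, and fix $Q$ and $\delta$. In sufficiently high
dimension there is one distribution over instances with the following property.
Let an algorithm make at most $Q$ queries and repeat a single plan in a single
mode, selected at random or adaptively. Then the probability that it succeeds
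within $cJ\Delta_\med/80$ slots is at most $\delta$.
\end{corollary}
\begin{proof}
There are $K(K+1)\cdots(K+N-1)\le(N+K)^N$ plans and two modes. Apply
Theorem~\ref{thm:lower} to the catalog of all their schedules. Consider
$\lceil N/2\rceil$ clients whose periods are at least $\Delta_\med$. In $T$
slots they receive at most $N(T/\Delta_\med+1)$ contacts in total. Cut the
schedule after every $\lfloor N/4\rfloor\ge N/8$ of these contacts. Each piece
is a sweep, so $\sw(\pi)\le8T/\Delta_\med+9$. The hypothesis gives $cJ\ge10$.
Hence $T\le cJ\Delta_\med/80$ implies $\sw(\pi)\le cJ$.
\end{proof}

Gradient descent takes $O(J\Delta)$ slots. The corollary is therefore tight for
synchronous plans, and for asynchronous plans whose RTTs are comparable. In this
regime, changing the learning rule can remove the factor $G/\epsilon$ from the
guarantee $O(\Delta JG/\epsilon)$ of \cite{fedex}, and can gain no more than a
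constant beyond that. Randomizing the planner, or letting it react to the data,
helps only by shortening the tours.

\subsection{Routes Varied During Training}
Take any plan that respects the energy budgets. Let $\Delta_0$ be the longest
time that a transporter needs to serve just one of its clients and return, or
one slot if that is larger. Put $\mu=\lfloor\min\{\Delta/\Delta_0,N/K\}\rfloor$,
which is at least $1$.

\begin{corollary}\label{cor:arcs}
With the same client assignment and energy budgets, ROSA can be run so that it
succeeds with probability at least $3/4$ within $O(\Delta+J\Delta/\sqrt\mu)$
slots, using $2^{O(J+\log N)}$ schedules.
\end{corollary}
\begin{proof}
Cut tour $k$ at the multiples of $\Delta/\mu$ in time, and also after every
$\lceil R_k/\mu\rceil$ clients. This gives at most $2\mu$ arcs. Each client
belongs to the arc in which its contact starts. Choose a prime
$p\in[2\mu,4\mu]$. Let group $a$ be the union of the $a$-th arcs of all tours,
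which may be empty, and let $\phi_a$ be $p/N$ times the sum of its losses. A
group has at most $N/\mu+K\le2N/\mu$ clients, so we may take $L'=8L$.

To call $\phi_a$, every transporter makes three trips from the server along its
$a$-th arc and back. Two trips deliver the query points, and the third collects
the gradient difference, or the gradient when only one point is queried. By the
triangle inequality, each trip uses no more energy than the original tour. A
call, including local computation, takes
$O(\Delta_0+\Delta/\mu)=O(\Delta/\mu)$ slots. By Theorem~\ref{thm:upper} there
are $O(\mu+\sqrt\mu J)$ calls, and they are determined by $4S$ elements of
$\mathbb Z_p$.
\end{proof}

If $\Delta_0=O(T_{\rm trans})$, then $\Delta\ge NT_{\rm trans}/K$ gives
$\mu=\Theta(N/K)$. At high accuracy, the worst-case time then improves by a
factor $\Omega(\sqrt{N/K})$ over every algorithm that repeats the synchronous
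plan.

\section{Conclusion}\label{sec:conclusion}
For smooth non-convex losses in unrestricted dimension, at high accuracy, order
$LF/\epsilon^2$ bits of route choice are necessary to improve on the contact
count of gradient descent by more than a constant factor. The same order of bits
suffices for the full gain of variance reduction. This gives the limit of
planning routes once, as FedEx does, and a way to pass that limit.

Three questions remain. The first is the trade-off in moderate dimension, since
our instance is doubly exponentially large. The second is the trade-off under
gradient noise, since our upper bounds use exact gradients. The third concerns
algorithms that toss few coins but let the data steer them through more than
$2^{cJ}$ schedules. Theorem~\ref{thm:lower} counts schedules and does not apply
to them.

\appendices
\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
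Write $B=B_1-\frac12B_2$. Here $B_1$ deletes the coordinate $o$, while
$(B_2z)_{h,1}=z_o/\sqrt M$ and $(B_2z)_{h,\tau}=z_{h,\tau-1}$ for $\tau\ge2$.
The map $B_1^\top$ is an isometry, and $\|B_2\|\le1$. Hence
$\frac12\|w\|\le\|B^\top w\|\le\frac32\|w\|$ for all $w$, and all nonzero
singular values of $B$ lie in $[1/2,3/2]$. It follows that
$0\preceq P_i\preceq I$ and $B^\top B\succeq\frac14(I-yy^\top)$. Also $P_iy=y$.
The first two claims follow by taking tensor powers.

Every equation has at least $N/4$ owners, so $\frac1N\sum_iO_i\succeq\frac14I$.
Therefore
\begin{align}\label{eq:basegap}
\frac1N\sum_iP_i\preceq I-\frac19B^\top B\preceq I-\frac1{36}(I-yy^\top).
\end{align}
Let $t=2^j$. The orthogonal complement of $y^{\otimes t}$ is the orthogonal
direct sum of the spaces
\begin{align}
Y_l=y^{\otimes(l-1)}\otimes y^\perp\otimes(\R^\Sigma)^{\otimes(t-l)},\qquad
1\le l\le t .
\end{align}
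Each $P_i$ is symmetric and fixes $y$, so $P_i^{\otimes t}$ preserves every
$Y_l$. Its restriction to $Y_l$ is
\begin{align}
P_i|_{y^\perp}\otimes P_i^{\otimes(t-l)}\preceq P_i|_{y^\perp}\otimes I .
\end{align}
By \eqref{eq:basegap}, the average of the right side over $i$ is at most
$(1-\frac1{36})I$. This proves the last claim.

\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}
Write $x_j=a_jv_j+\xi_j$ with $\xi_j\perp v_j$. The hypothesis gives, for each
$j$,
\begin{align}\label{eq:block}
\|x_j+\kappa\overline W_jx_j-3\nabla_j\Psi(x)\|\le\tfrac12 .
\end{align}
Take the inner product of this vector with $\xi_j$. Lemma~\ref{lem:gap} and
\eqref{eq:reg} give
$\frac\kappa{36}\|\xi_j\|^2\le(3C_0+\frac12)\|\xi_j\|\le4C_0\|\xi_j\|$. Thus
\begin{align}\label{eq:xi}
\|\xi_j\|\le\frac{144C_0}{\kappa}=\frac1{12C_0}\qquad\text{for all }j .
\end{align}

Let $x'=(a_jv_j)_j$. Each $v_j$ is a positive unit vector, and
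$v_j=v_{j-1}\otimes v_{j-1}$. Hence $\Psi(x')=\Phi(a)$, where
\begin{align}
\Phi(a)=y_o\varrho(a_0)+\sum_{j=1}^m\chi(a_{j-1})\varrho(a_{j-1})^2
\big(\varrho(a_j)+2\big).
\end{align}
This identity holds for all real $a_0,\dots,a_m$, so
$\langle v_j,\nabla_j\Psi(x')\rangle=\partial_j\Phi(a)$. Now take the inner
product of the vector in \eqref{eq:block} with $v_j$. Using
$\overline W_jv_j=0$, \eqref{eq:reg} and \eqref{eq:xi}, we obtain
\begin{align}\label{eq:ray}
|a_j-3\partial_j\Phi(a)|\le\frac12+\frac{3C_0}{12C_0}=\frac34 .
\end{align}

We claim that $a_j\ge1$ for all $j$. Otherwise, let $j$ be the first index with
$a_j<1$. Every term of $\Phi$ is nondecreasing in each variable. If $j\ge1$,
then $\chi(a_{j-1})\varrho(a_{j-1})^2\ge1\ge y_o$. So for $j=0$ and for $j\ge1$
alike, $\partial_j\Phi(a)\ge y_o\varrho'(a_j)\ge0$. If $a_j\le-1$, this gives
$a_j-3\partial_j\Phi(a)\le-1$. If $|a_j|<1$, then $\varrho'(a_j)=1$, and
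$a_j-3\partial_j\Phi(a)\le1-3\sqrt3/2<-1$. Both cases contradict
\eqref{eq:ray}, which proves the claim.

Fix $h\in\cC$. The squared coordinates of $v_m$ form the law of $2^m$
independent letters, each drawn with probabilities equal to the squared
coordinates of $y$. By \eqref{eq:y} and $2^m\ge2\cdot4^nM$,
\begin{align}
\|\Pi_hv_m\|^2=1-(1-y_{h,n}^2)^{2^m}\ge1-e^{-3/2}>\frac34 .
\end{align}
Therefore
$\|\Pi_hx\|\ge a_m\|\Pi_hv_m\|-\|\xi_m\|\ge\frac{\sqrt3}2-\frac1{12}>\frac12$.

\section{Proof of Lemma~\ref{lem:prog}}\label{app:prog}
(a) Let $V\subseteq\R^\Sigma$ be spanned by the known letters, and let
$V_j=V^{\otimes2^j}$. Then $x$ is supported on $Z$ exactly when $x_j\in V_j$ for
all $j$.

For $z\in V$ we have $(Bz)_{h,\tau}=0$ whenever $\tau>\ell_h+1$. If $\ell_h<n$,
the update of the counters ensures $i\notin A_{h,\ell_h+1}$, so $O_i$ removes
the entry $(h,\ell_h+1)$. Thus $O_iBz$ is supported on equations with
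$\tau\le\ell_h$, and $B^\top$ maps it into $V$. Hence $P_iV\subseteq V$ and
$W_{i,j}V_j\subseteq V_j$.

It remains to treat $\Psi$. If $u\in V_j$, then $u_+$ and $\rho(u)$ lie in
$V_j$. The Jacobian of $\rho$ at $u$ is a linear combination of $I$ and
$uu^\top$, so it preserves $V_j$. The tensor square of a vector of $V_{j-1}$
lies in $V_j$. Contracting a tensor of $V_j=V_{j-1}\otimes V_{j-1}$ against a
vector, in either factor, gives an element of $V_{j-1}$. Finally, the letter $o$
is known. By the chain rule, $\nabla_j\Psi(x)\in V_j$ for all $j$.

(b) Any part of a sweep is a sweep. By induction on $\tau$, the $\tau$-th greedy
sweep of $h$ therefore ends no earlier than the $\tau$-th sweep of any cutting
of $\pi$. So $\pi$ lies within the first $n$ greedy sweeps of $h$. No client of
$A_{h,\tau}$ is contacted during the $\tau$-th of them, so $\ell_h$ cannot pass
from $\tau-1$ to $\tau$ during that sweep. A second induction shows that
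$\ell_h\le\tau-1$ throughout it. Hence $\ell_h\le n-1$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Use the construction of Section~\ref{sec:construct} with $n=\lfloor cJ\rfloor$,
where $c$ is fixed in Step 5. By Lemma~\ref{lem:gap} and \eqref{eq:reg}, every
$g_i$ is $\lambda$-smooth with $\lambda=\kappa+6C_0$. Put
\begin{align}
D=\dim X,\qquad\theta=\frac1{40\lambda\sqrt D},\qquad r=3C_0\sqrt{m+1}+1 .
\end{align}

\emph{Step 1: Ignoring small coordinates.}
For a strongly convex, $\beta$-smooth function $\varphi$ on $X$, let
\begin{align}
\varphi^\theta(x)=\min_{\|z-x\|_\infty\le\theta}\varphi(z),
\end{align}
and let $z(x)$ be the minimizer. The function $\varphi^\theta$ is convex,
because it is a partial minimum of a jointly convex function. Since $z(x)+w$ is
feasible at $x+w$,
\begin{align}
\varphi^\theta(x+w)\le\varphi^\theta(x)+\langle\nabla\varphi(z(x)),w\rangle
+\frac\beta2\|w\|^2 .
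\end{align}
This bound forces the only subgradient of $\varphi^\theta$ at $x$ to be
$\nabla\varphi(z(x))$. A differentiable convex function with such a quadratic
upper bound at every point is $\beta$-smooth \cite[Theorem~2.1.5]{nesterov}.
Also $\|\nabla\varphi^\theta(x)-\nabla\varphi(x)\|\le\beta\theta\sqrt D$.

The functions $g_i+\lambda\|\cdot\|^2$ and $\lambda\|\cdot\|^2$ are strongly
convex, with smoothness constants $3\lambda$ and $2\lambda$. Define
\begin{align}
\tilde g_i=(g_i+\lambda\|\cdot\|^2)^\theta-(\lambda\|\cdot\|^2)^\theta,\qquad
\tilde g=\frac1N\sum_i\tilde g_i .
\end{align}
Then $\tilde g_i$ is $5\lambda$-smooth, and
\begin{align}\label{eq:close}
\|\nabla\tilde g_i(x)-\nabla g_i(x)\|\le5\lambda\theta\sqrt D=\tfrac18
\qquad\text{for all }x .
\end{align}

Let $Z$ be the known set during a contact with client $i$. Write $x_Z$ for $x$
with its coordinates outside $Z$ set to zero. We claim that
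\begin{align}\label{eq:robust}
\|x-x_Z\|_\infty\le\theta\ \Longrightarrow\
\tilde g_i(x)=\tilde g_i(x_Z),\quad
\nabla\tilde g_i(x)=\nabla\tilde g_i(x_Z),\quad
\operatorname{supp}\nabla\tilde g_i(x)\subseteq Z .
\end{align}
Let $\varphi$ be either of the two strongly convex functions. Let $z^*$ minimize
$\varphi$ among the vectors that are supported on $Z$ and satisfy
$\|z-x_Z\|_\infty\le\theta$. By Lemma~\ref{lem:prog}(a), the partial derivatives
of $\varphi$ at $z^*$ vanish outside $Z$. The point $z^*$ is feasible in the
definitions of both $\varphi^\theta(x)$ and $\varphi^\theta(x_Z)$, and it
satisfies the first-order optimality condition of both. Thus
$z(x)=z(x_Z)=z^*$, and \eqref{eq:robust} follows.

\emph{Step 2: Rotation and clipping.}
Let $U\in\R^{d\times D}$ be uniformly distributed among the matrices with
orthonormal columns. On $\R^d$ put $\rho_r(x)=r\rho(x/r)$. Let
$\omega(x)=\|x\|^2/2$ for $\|x\|\le r$, and $\omega(x)=r\|x\|-r^2/2$ otherwise.
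Define
\begin{align}
\hat f_i(x)=\tilde g_i\big(U^\top\rho_r(x)\big)+\omega(x),\qquad
\hat f=\frac1N\sum_i\hat f_i .
\end{align}
The argument of $\tilde g_i$ has norm at most $2r$. On that ball,
\eqref{eq:reg} and \eqref{eq:close} give
\begin{align}
\|\nabla\tilde g_i\|\le2\kappa r+3C_0\sqrt{m+1}+\tfrac18\le(2\kappa+1)r .
\end{align}
The map $\rho_r$ is $1$-Lipschitz and has second derivative $O(1/r)$. The
function $\omega$ is nonnegative, $1$-smooth and $r$-Lipschitz. So $\hat f_i$
has smoothness constant $5\lambda+(2\kappa+1)r\cdot O(1/r)+1=O(1)$, and gradient
norm at most $(2\kappa+2)r$.

Next, $g_i(0)=0$ and $g_i\ge-48(m+1)$. Integrating \eqref{eq:close} along a
segment of length at most $2r$ gives
$\hat f(0)-\inf\hat f\le48(m+1)+r/4$. Hence there is an absolute constant
$C_1\ge1$ such that, for every $U$,
\begin{align}\label{eq:C1}
\hat f_i\text{ is }C_1\text{-smooth},\qquad
\|\nabla\hat f_i\|\le C_1\sqrt m,\qquad
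\hat f(0)-\inf\hat f\le C_1m .
\end{align}

\emph{Step 3: Stationary points.}
We show that
\begin{align}\label{eq:need}
\|\nabla\hat f(x)\|\le\tfrac14\ \Longrightarrow\
\|\Pi_hU^\top\rho_r(x)\|\ge\tfrac12\quad\text{for all }h\in\cC .
\end{align}
Let $z=U^\top\rho_r(x)$. Suppose first that $\|x\|\ge r$, and put
$w=U^\top x/\|x\|$. The derivative of $\hat f$ in the direction $x/\|x\|$ equals
\begin{align}
r+\varrho'(\|x\|/r)\,\langle\nabla\tilde g(z),w\rangle .
\end{align}
Here $\|w\|\le1$, and $z$ is a nonnegative multiple of $w$. So the quadratic
part of $g$ contributes a nonnegative amount to the inner product. The
derivative is therefore at least $r-3C_0\sqrt{m+1}-\frac18=\frac78$, and the
hypothesis of \eqref{eq:need} fails.

If $\|x\|<r$, then $z=U^\top x$ and
$U^\top\nabla\hat f(x)=z+\nabla\tilde g(z)$. The hypothesis and
\eqref{eq:close} give $\|z+\nabla g(z)\|\le\frac38$. Now Lemma~\ref{lem:stat}
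proves \eqref{eq:need}.

\emph{Step 4: Unknown coordinates stay small.}
Fix the private randomness of the algorithm. Consider a virtual run in which a
query to client $i$ is answered with the value and gradient of
\begin{align}
x\mapsto\tilde g_i\big((U^\top\rho_r(x))_Z\big)+\omega(x),
\end{align}
where $Z$ is the current known set. This reply uses only the columns $U_Z$. Call
the query points and the output the \emph{test points}. There are at most $Q+1$
of them.

Fix an index $t$ and a set $Z$. Known sets only grow. So the event that the
$t$-th test point $x$ is produced while the known set equals $Z$ is determined
by $U_Z$, and on that event so is $x$. Given $U_Z$, a column $U_e$ with
$e\notin Z$ is uniform on the unit sphere of a subspace of dimension at least
$d-D$. On the event in question,
\begin{align}
\E\big[\langle U_e,\rho_r(x)\rangle^2\mid U_Z\big]\le\frac{4r^2}{d-D}.
\end{align}
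Let $\mathcal E$ be the event that $|\langle U_e,\rho_r(x)\rangle|\le\theta$ for
every test point $x$ of the virtual run and every $e$ outside the known set at
that time. For fixed $t$, the events above are disjoint for different $Z$.
Markov's inequality and a union bound over $t$ and $e$ therefore give
\begin{align}
\Pr[\mathcal E^c]\le\frac{4(Q+1)Dr^2}{\theta^2(d-D)} .
\end{align}
This is at most $\delta$ once $d\ge D+4(Q+1)Dr^2/(\theta^2\delta)$.

On $\mathcal E$, property \eqref{eq:robust} and the chain rule show that every
virtual reply equals the true reply for $\hat f_i$. By induction, the real and
virtual runs coincide. Suppose in addition that their schedule is a prefix $\pi$
of some $h\in\cC$, with $\sw(\pi)\le n$. By Lemma~\ref{lem:prog}(b), every
coordinate retained by $\Pi_h$ lies outside $Z$. Hence the output satisfies
\begin{align}
\|\Pi_hU^\top\rho_r(\hat x)\|\le\theta\sqrt D<\tfrac12 ,
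\end{align}
and \eqref{eq:need} gives $\|\nabla\hat f(\hat x)\|>\frac14$. The event
$\mathcal E$ does not refer to $h$, so $h$ may depend on the run. Averaging over
the private randomness preserves the bound $\delta$.

\emph{Step 5: Rescaling.}
Let $c=1/(80C_1^2)$. Since $cJ\ge1$ and $M\le2^{cJ}$, we have $n\ge1$ and
$m\le3cJ+2\le5cJ=J/(16C_1^2)$. Define
\begin{align}
f_i(x)=\frac{16C_1\epsilon^2}{L}\,\hat f_i\Big(\frac{Lx}{4C_1\epsilon}\Big).
\end{align}
The gradient of $f_i$ is $4\epsilon$ times the gradient of $\hat f_i$ at the
rescaled point. By \eqref{eq:C1}, each $f_i$ is $L$-smooth, and
\begin{align}
f(0)-\inf f\le\frac{16C_1^2\epsilon^2m}{L}\le F,\qquad
\|\nabla f_i\|^2\le16C_1^2\epsilon^2m\le LF\le G^2 .
\end{align}
So $(f_i)$ is an instance. Queries to $f_i$ and to $\hat f_i$ are equivalent,
and accuracy $\epsilon$ for $f$ corresponds to accuracy $\frac14$ for $\hat f$.
Since $\sw(\pi)$ is an integer, $\sw(\pi)\le cJ$ implies $\sw(\pi)\le n$. Step 4
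now proves the theorem. Finally,
$D\le(m+1)(1+nM)^{2^m}=\exp(\exp(O(J)))$, so $d_0$ can be chosen to depend only
on $J$, $Q$ and $\delta$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The entries of a sample of size $b'<p$ are uniform and pairwise independent. A
sample of size $b'\ge p$ has no error. So for fixed points $x,z$ and a
$b'$-sample $\cS$,
\begin{align}\label{eq:var}
\E\big\|\nabla\phi_\cS(z)-\nabla\phi_\cS(x)-\nabla f(z)+\nabla f(x)\big\|^2
\le\frac{L'^2\|z-x\|^2}{b'} .
\end{align}
For phase $s$, let $E_s=\sum_{t<k}\|d_t\|^2$. Let $e^s=u^s-\nabla f(x^s)$, taken
after any reset of $u^s$.

\emph{Error within a phase.}
Condition on everything before $\cS$ is drawn, and write $x=x^s$ and $u=u^s$.
Let $\|\cdot\|_*$ denote the conditional root mean square norm, and let
$\Gamma=(1+\eta L')^k$. Define
\begin{align}
\zeta(z)=\nabla\phi_\cS(z)-\nabla\phi_\cS(x)-\nabla f(z)+\nabla f(x),
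\end{align}
so that $d_t-\nabla f(z_t)=e^s+\zeta(z_t)$. Introduce the virtual sequence
\begin{align}
w_0=x,\qquad w_{t+1}=w_t-\eta\big(u+\nabla f(w_t)-\nabla f(x)\big),
\end{align}
which does not depend on $\cS$. It satisfies
$\|w_{t+1}-x\|\le(1+\eta L')\|w_t-x\|+\eta\|u\|$. Hence
$\|w_t-x\|\le\Gamma\|u\|/L'$ for $t\le k$, and \eqref{eq:var} gives
$\|\zeta(w_t)\|_*\le\Gamma\|u\|/\sqrt b$. Moreover,
\begin{align}
z_{t+1}-w_{t+1}=z_t-w_t-\eta\big(\nabla\phi_\cS(z_t)-\nabla\phi_\cS(w_t)\big)
-\eta\zeta(w_t).
\end{align}
By Minkowski's inequality,
\begin{align}
\|z_{t+1}-w_{t+1}\|_*\le(1+\eta L')\|z_t-w_t\|_*+\frac{\eta\Gamma\|u\|}{\sqrt b},
\end{align}
so $\|z_t-w_t\|_*\le\Gamma^2\|u\|/(L'\sqrt b)$. Since $\zeta$ is
$2L'$-Lipschitz, we conclude that $\|\zeta(z_t)\|_*\le3\Gamma^2\|u\|/\sqrt b$.

We have $\Gamma^4\le e^{k/4}\le(ep)^{1/4}$ and $k\le1+\ln p\le4p^{1/4}$. Also
$d_0=u$, so $\|u\|^2\le E_s$. Removing the conditioning gives
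\begin{align}\label{eq:inner}
\sum_{t<k}\E\|\zeta(z_t)\|^2\le\frac{9k\Gamma^4}{b}\,\E E_s
\le\frac{36e^{1/4}}{400}\,\E E_s\le\frac18\,\E E_s .
\end{align}

\emph{Error across phases.}
The sample $\cS'$ is drawn after $x^{s+1}$ is fixed. Between resets, the
increment $e^{s+1}-e^s$ therefore has conditional mean zero. By \eqref{eq:var}
and $\|x^{s+1}-x^s\|^2\le\eta^2kE_s$,
\begin{align}
\E\|e^{s+1}\|^2\le\E\|e^s\|^2+\frac{\E E_s}{256\,b}.
\end{align}
The error is reset to zero every $q$ phases, and $k(q-1)\le b$. Hence
\begin{align}\label{eq:outer}
k\sum_{s=1}^S\E\|e^s\|^2\le\frac1{256}\sum_{s=1}^S\E E_s .
\end{align}

\emph{Descent.}
Smoothness gives
\begin{align}
f(z_{t+1})\le f(z_t)-\frac\eta2\|\nabla f(z_t)\|^2
-\frac\eta2\cdot\frac{15}{16}\|d_t\|^2+\frac\eta2\|d_t-\nabla f(z_t)\|^2 .
\end{align}
By \eqref{eq:inner} and \eqref{eq:outer}, the sum of
$\E\|d_t-\nabla f(z_t)\|^2$ over all steps is at most
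$2(\frac18+\frac1{256})\sum_s\E E_s\le\frac{15}{16}\sum_s\E E_s$. Summing the
descent inequality, we find that the sum of $\E\|\nabla f(z_t)\|^2$ over all
steps is at most $2F/\eta=32L'F$. There are $kS\ge128L'F/\epsilon^2$ steps, so
$\E\|\nabla f(\hat x)\|^2\le\epsilon^2/4$. Markov's inequality gives success
probability at least $3/4$.

\emph{Counting.}
The samples cost at most $2kbS$ calls. The resets cost
$p\lceil S/q\rceil\le p+kSp/b$ calls. Since $kS\le128L'F/\epsilon^2+k$ and
$k\sqrt p=O(p)$, the total is $O(p+\sqrt p\,L'F/\epsilon^2)$. The sequence of
calls is determined by $4S$ elements of $\mathbb Z_p$, and
$4S\log_2p=O(L'F/\epsilon^2+\log p)$.

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\emph{Lower bound.}
Suppose an admissible algorithm makes at most $T$ contacts, and let
$t=\max\{1,\lceil T/N\rceil\}$. Every run follows a catalog of size at most
$2^{Ht}$. By \eqref{eq:sw}, every run has $\sw(\pi)\le2t$. If $(2+H)t\le cJ$,
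then Theorem~\ref{thm:lower} with $\delta=1/2$ contradicts the success
probability $3/4$. Hence $t>cJ/(2+H)$. Since $2+H\le2\sqrt N$ and
$cJ\ge4\sqrt N$, the ratio $cJ/(2+H)$ is at least $2$. Therefore
\begin{align}
T\ge N(t-1)\ge\frac{cNJ}{2(2+H)} .
\end{align}

\emph{Upper bound.}
If $H<1$, run gradient descent with step size $1/L$ for $\lceil2J\rceil$ steps,
contacting the clients in a fixed order. Output the iterate with the smallest
gradient. This algorithm has route rate zero, always succeeds, and makes $O(NJ)$
contacts.

If $H\ge1$, run ROSA with the default representation, and let $\nu=4\log_2p$.
Before phase $s$, make idle contacts with client $1$ until the total number of
contacts is at least $N\lceil s\nu/H\rceil$. For any integer $t\ge1$, a phase
with $s\nu>Ht$ starts only after the first $tN$ contacts. These contacts are
therefore determined by the samples of the first $\lfloor Ht/\nu\rfloor$ phases,
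which take at most $2^{Ht}$ values. So the route rate is at most $H$.

There are at most $N\lceil S\nu/H\rceil$ idle contacts, and
$S\nu=O(J+\log N)$. By Theorem~\ref{thm:upper}, the total number of contacts is
\begin{align}
O\Big(N+\sqrt NJ+\frac{N(J+\log N)}{H}\Big)=O\Big(\frac{NJ}{1+H}\Big),
\end{align}
where the equality uses $1\le H\le\sqrt N\le J$.

\end{document}
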